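# One Cell, One Answer: A Short Proof of the Incompatibility of Fairness in Privacy and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rastegarpanah, Crovella and Gummadi showed that an optimal classifier cannot in general satisfy fair privacy, need-to-know and fair accuracy together, and they characterized the datasets on which it can. We give simpler, self-contained proofs of both results. The characterization follows from one counting observation and a substitution. The incompatibility follows from a dataset of three points, by a single argument that covers every non-zero vector of privacy costs. We also show that the exponentially many subset comparisons in the characterization reduce to one comparison per feature.

## 1 Introduction

A decision system can treat people unequally through the quality of its decisions, and also through the questions it asks. A lender, for example, may wish to demand equal disclosure from all applicants (*fair privacy*), to ask nobody a superfluous question (*need-to-know*), and to assess everybody equally reliably (*fair accuracy*). Rastegarpanah, Crovella and Gummadi [1] proved that these goals can conflict for an optimal classifier (their Proposition 1). For the case in which everybody must reveal the same features, they determined exactly when the goals can be met (their Theorem 1).

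In this paper we ask *"how little is needed to prove these two results?"*

**The characterization.** Revealing a set of features divides the data into cells of records that look alike. A classifier has only one answer for a cell, so at best it is right on the cell's largest label class. This determines the accuracy of an optimal classifier, which is all that the theorem requires. There is no need to describe the predictions of all optimal classifiers, as is done in [1].

**The incompatibility.** Suppose that a loan is sound if the applicant has either collateral or a guarantor. One question confirms the case of an applicant with collateral, and the other confirms that of an applicant with a guarantor. An applicant with neither must answer both. Equal privacy costs would then require $c_1=c_2=c_1+c_2$. Section 5.1 turns this into a proof.

## 2 Related Work

**The original proofs.** The model and both results are due to [1], and we know of no other proofs of them. There, accuracy is expanded as a sum of joint probabilities, factored by conditional independence, and bounded. A perturbation argument then shows that optimal classifiers must return most probable labels, and the two implications of the theorem are deduced in turn. We obtain the same bound by counting and omit the perturbation. Our last step, substituting predictive power for accuracy, is theirs.

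For the incompatibility, [1] uses four points and a table of sixteen predictive powers. It argues separately for two cost vectors, with a further case split for one of them. Our argument needs neither that table nor these cases.

**Classical ingredients.** The optimality of the most probable label is the Bayes rule [2, Chapter 2], of which Lemma 1 below is a finite form. Our three points come from the truth table of OR, the textbook example of a function whose inputs have certificates of different sizes [3]. Cells are the indiscernibility classes of rough set theory, where minimality is routinely tested by deleting one attribute at a time [4]. See [5] for attribute reductions that preserve the most frequent label. Proposition 2 is a one-deletion test of this kind.

**Data minimization.** Pinisetty et al. [6] use OR to separate two notions of data minimality for programs. Tran and Fioretto [7] exploit the fact that different individuals need to disclose different features at inference time. Staab et al. [8] survey the area.

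No result from these works is assumed in our proofs.

## 3 Formulation and Setting

We work in the finite-sample model of [1]. Let $F=\{f_1,\dots,f_d\}$ be the features. A dataset $\mathcal D$ is a finite, non-empty set of records $(\mathbf x,y)$, each consisting of a feature vector and a label. Any number of labels is allowed, and a vector may occur with several of them. We write $\mathcal{D_X}$ for the set of vectors that occur. For $S\subseteq F$, the input $\Omega_S(\mathbf x)$ shows the values of $\mathbf x$ on $S$ and marks the others as unknown.

### 3.1 Cells and Predictive Power

The *$S$-cell* of $\mathbf x\in\mathcal{D_X}$ consists of the records that agree with $\mathbf x$ on $S$. The *predictive power* $\Phi_S(\mathbf x)$ is the largest fraction of this cell that shares one label.

### 3.2 Optimal Classifier

A classifier $\hat Y$ maps inputs $\Omega_S(\mathbf x)$ to labels. It may use random coins, which are independent of the record being classified. Its *accuracy* $\mathrm{acc}_S(\mathbf x)$ is the probability that it labels a uniformly random record correctly from the features in $S$, given that the record lies in the $S$-cell of $\mathbf x$. A classifier is *optimal* if, for every $S\subseteq F$ and $\mathbf x\in\mathcal{D_X}$, no classifier has higher accuracy.

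**Lemma 1.** *Optimal classifiers exist, and each of them has $\mathrm{acc}_S(\mathbf x)=\Phi_S(\mathbf x)$ for all $S$ and $\mathbf x$.*

**Proof.** With its coins fixed, a classifier gives one label to the whole $S$-cell of $\mathbf x$, so it is right on at most a fraction $\Phi_S(\mathbf x)$ of that cell. This holds for every outcome of the coins, so $\mathrm{acc}_S(\mathbf x)\le\Phi_S(\mathbf x)$. Answering each input with a most frequent label of its cell attains the bound for all $S$ and $\mathbf x$ at once. $\square$

## 4 Desired Properties

When a classifier is applied, each $\mathbf x\in\mathcal{D_X}$ reveals a set of features $S_{\mathbf x}\subseteq F$. As in [1], these sets may be chosen arbitrarily. The classifier is *non-trivial* if at least one of them is non-empty.

### 4.1 Output Property: Fair Accuracy

All points receive the same accuracy:
$$\exists\gamma\in(0,1]\ \ \forall\mathbf x\in\mathcal{D_X}:\quad \mathrm{acc}_{S_{\mathbf x}}(\mathbf x)=\gamma. \tag{1}$$

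### 4.2 Input Property: Need-to-Know

Revealing less would strictly reduce the accuracy:
$$\forall\mathbf x\in\mathcal{D_X}\ \ \forall T\subsetneq S_{\mathbf x}:\quad \mathrm{acc}_T(\mathbf x)<\mathrm{acc}_{S_{\mathbf x}}(\mathbf x). \tag{2}$$

### 4.3 Input Property: Fair Privacy

Given a cost vector $\mathbf c\in\mathbb R_{\ge0}^d$, the total cost $\sum_{f_k\in S_{\mathbf x}}c_k$ is the same for all $\mathbf x$. Two cases are singled out in [1].

- **Feature Count.** All costs are equal and positive, so the sets $S_{\mathbf x}$ must have the same size.
- **Feature Match.** Distinct sets have distinct total costs, so the sets $S_{\mathbf x}$ must coincide.

## 5 The Trade-off

We first exhibit the conflict and then prove the characterization.

### 5.1 The Incompatibility on Three Points

| data point | $f_1$ | $f_2$ | label |
|:-:|:-:|:-:|:-:|
| $\mathbf x_1$ | 1 | 0 | $+$ |
| $\mathbf x_2$ | 0 | 1 | $+$ |
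| $\mathbf x_3$ | 0 | 0 | $-$ |

*Table 1: Three rows of the truth table of OR.*

**Proposition 1.** *On the dataset of Table 1, and for every cost vector $\mathbf c\ne\mathbf 0$, no optimal non-trivial classifier satisfies fair privacy, fair accuracy and need-to-know.*

**Proof.** A non-empty feature set either isolates a point or leaves it paired with a point of the opposite label. By Lemma 1 it gives accuracy $1$ or $1/2$ respectively, while the empty set gives $2/3$.

Suppose that all three properties hold. Some point reveals a non-empty set, and need-to-know forces its accuracy above $2/3$, hence to $1$. By fair accuracy every $S_{\mathbf x}$ isolates $\mathbf x$, and by need-to-know no proper subset does. The three sets are therefore $\{f_1\}$, $\{f_2\}$ and $\{f_1,f_2\}$. Fair privacy now gives $c_1=c_2=c_1+c_2$, contradicting $\mathbf c\neq\mathbf 0$. $\square$

This contains Proposition 1 of [1], whose proof treats Feature Count and Feature Match.

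A dataset with constant labels would also violate the three properties, but only because all its features are useless. Table 1, like the example in [1], is not degenerate in this way: if either input property is dropped, the remaining two properties can be met with perfect accuracy.

Table 1 also has the fewest records of any example whose labels are non-constant and determined by the features. With only two such records, revealing one feature on which they differ raises both accuracies from $1/2$ to $1$, and all three properties hold.

### 5.2 The Characterization

The following is Theorem 1 of [1]. As in that theorem, fair privacy means Feature Match.

**Theorem 1.** *A dataset $\mathcal D$ admits an optimal non-trivial classifier with fair privacy, fair accuracy and need-to-know if and only if some non-empty $S\subseteq F$ satisfies both*
$$\exists\gamma\in(0,1]\ \ \forall\mathbf x\in\mathcal{D_X}:\quad\Phi_S(\mathbf x)=\gamma \tag{3}$$
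*and*
$$\forall\mathbf x\in\mathcal{D_X}\ \ \forall T\subsetneq S:\quad\Phi_T(\mathbf x)<\Phi_S(\mathbf x). \tag{4}$$

**Proof.** Fair privacy and non-triviality say exactly that all $S_{\mathbf x}$ equal one non-empty set $S$. By Lemma 1, optimal classifiers exist, and for each of them (1) and (2) with $S_{\mathbf x}=S$ are precisely (3) and (4). $\square$

These two sentences and the three that prove Lemma 1 form the complete argument. It covers randomized classifiers, any number of labels, and ties between labels.

## 6 Verifying the Trade-off

Cells also simplify the criterion itself. This is not needed for the results above. Condition (4) compares $S$ with $2^{|S|}-1$ subsets, but in the presence of (3) only $|S|$ of them matter.

**Proposition 2.** *Suppose that a non-empty set $S$ satisfies (3) with value $\gamma$. Then (4) holds if and only if $\Phi_{S\setminus\{f\}}(\mathbf x)<\gamma$ for all $f\in S$ and $\mathbf x\in\mathcal{D_X}$.*

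Appendix A contains the proof.

The verification algorithm of [1] tests (4) only on candidate sets that satisfy (3), and that test is described there as exponential in $|S|$. By Proposition 2, it suffices to group the records into cells $|S|$ times, which takes polynomial time per candidate.

## 7 Discussion and Concluding Remarks

The original proofs are already elementary, and ours rest on the same classical fact about most probable labels. For the characterization, the simplification is that a direct count gives the optimal accuracy, so the expansion over labels and the perturbation argument disappear. For the incompatibility, a smaller example replaces the case analysis with the equation $c_1=c_2=c_1+c_2$ and gives a stronger conclusion.

Proposition 2 makes it easy to check a proposed feature set. It does not address the cost of searching for one.

## Appendix A: Proof of Proposition 2

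The stated inequalities are special cases of (4), so they are necessary.

Conversely, suppose that (4) fails for some $\mathbf x$ and $T\subsetneq S$. Then some label $y$ makes up a fraction at least $\gamma$ of the $T$-cell of $\mathbf x$. This cell is a disjoint union of $S$-cells, and by (3) the fraction of $y$ in each of them is at most $\gamma$. The fraction is therefore exactly $\gamma$ in each of them.

Choose $f\in S\setminus T$. Since $T\subseteq S\setminus\{f\}\subseteq S$, the $(S\setminus\{f\})$-cell of $\mathbf x$ is a union of some of those same $S$-cells. The fraction of $y$ in it is again $\gamma$, so $\Phi_{S\setminus\{f\}}(\mathbf x)\ge\gamma$. $\square$
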